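\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
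\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\MP}{F_{\rm MP}}

\begin{document}

\title[Quaternion covariance matrices beyond Lindeberg's condition]{Spectral Distributions of Quaternion Sample Covariance Matrices with Martingale-Type Entries beyond the Lindeberg Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 15B52, 60B20; Secondary 60F15, 60G42, 46L54}

\begin{abstract}
Let $\bY_n=\bB_n+\Sig_n\bA_n\Gam_n$ be a $p\times n$ quaternion matrix, where $p/n\to y\in(0,\infty)$ and $\bB_n,\Sig_n,\Gam_n$ are nonrandom with tight singular value distributions. Suppose that the entries of $\bA_n$ can be revealed one at a time so that their conditional laws satisfy a tightness condition and have small truncated means and second moments. Independence, finite moments and the Lindeberg condition are not assumed. We prove that the empirical spectral distribution of $\bY_n\bY_n^*$ is almost surely asymptotic to an explicit distribution which depends on $\bA_n$ only through the norms of its entries. As a consequence, for martingale difference entries whose conditional variances satisfy Feller's condition and have asymptotically constant row and column averages, the Mar\v cenko--Pastur law holds if and only if the conditional Lindeberg condition does.

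{\bf Keywords:} Quaternion matrices, sample covariance matrix, martingale differences, heavy tails, free group.
\end{abstract}
\maketitle

\section{Introduction}

Quaternion matrices form one of the three classical symmetry classes of random matrix theory. For complex sample covariance matrices, the limit of the empirical spectral distribution (ESD) was found by Mar\v cenko and Pastur \cite{MP}. Li, Bai and Hu \cite{LBH} proved that the same law, the M-P law, is the almost sure limit in the quaternion case. They assume that the entries are independent, have a common mean and a common variance, and satisfy the Lindeberg condition. Convergence rates were then obtained in \cite{LB}.

For real or complex entries these assumptions have been relaxed in several ways. Unequal means and variances are treated in \cite{HLN}, independent columns with dependent coordinates in \cite{BZ,Y}, and sums of small independent matrices in \cite{BvH}. Adamczak \cite{Ad} obtained the M-P law when each entry is centered given all the others, all moments are bounded, and the norms of the rows and columns concentrate; see \cite{GNT} for the semicircle law. Merlev\`ede, Peligrad and Peligrad \cite{MPP} allowed martingale differences in lexicographic order, under the Lindeberg condition and a mixing condition on the conditional variances.

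When the Lindeberg condition fails, other limits appear. They are known for i.i.d.\ heavy-tailed entries \cite{BDG,BCC}, and independent permutation invariant matrices are described by freeness over the diagonal \cite{ACDGM}. These results rest on independence or invariance.

This paper gives a limit theorem which needs none of the four assumptions of \cite{LBH}, and no invariance. It covers light-tailed, heavy-tailed and sparse matrices at once, and the law of each entry may depend on all the entries before it.

We first fix the notation. As in \cite{LBH}, a quaternion is identified with a complex matrix
$$x=\begin{pmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{pmatrix},\qquad \|x\|^2=|\alpha|^2+|\beta|^2,\qquad xx^*=x^*x=\|x\|^2\bI_2,$$
and a $p\times n$ quaternion matrix with a $2p\times2n$ complex matrix. Real and complex matrices are special cases. Traces, ranks and eigenvalues refer to the complex form, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. The ESD of a Hermitian matrix $\bS$ is $F^{\bS}$, and $L$ is the L\'evy distance. The M-P law $\MP$ with parameters $y,\sigma^2$ has density
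$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi xy\sigma^2}\quad\text{on }[x_-,x_+],\qquad x_\pm=\sigma^2(1\pm\sqrt y)^2,$$
and an atom of mass $1-1/y$ at $0$ if $y>1$. Throughout, $p/n\to y\in(0,\infty)$.

Let $\bA_n=(a_{jk})$ be a $p\times n$ random quaternion matrix; the classical case is $\bA_n=n^{-1/2}\bX_n$. Put $T=np$. An \emph{ordering} of $\bA_n$ consists of a filtration $(\mathcal F_t)_{0\le t\le T}$ and an enumeration $e_1,\dots,e_T$ of the positions $(j,k)$ such that $e_t$ is $\mathcal F_{t-1}$-measurable and $a_t:=a_{e_t}$ is $\mathcal F_t$-measurable. Any fixed enumeration with its natural filtration is an ordering. We write $\E_t$ and $\Prob_t$ for conditioning on $\mathcal F_t$, suppress the index $n$, and set
$$\gamma_t=\E_{t-1}\,a_tI(\|a_t\|\le1),\qquad \nu_t=\E_{t-1}\min(\|a_t\|^2,1).$$

Given nonrandom quaternion matrices $\bB_n$, $\Sig_n$, $\Gam_n$ of sizes $p\times n$, $p\times p$, $n\times n$, let
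$$\bY_n=\bB_n+\Sig_n\bA_n\Gam_n,\qquad \bS_n=\bY_n\bY_n^*.$$
We compare $\bS_n$ with a model in which each entry keeps its norm but has its direction replaced by a free unitary. Let $\lambda_{jk}$ be the $np$ generators of a free group, acting on the $\ell^2$ space of the group by left translation. Let $\tau$ be the trace on the $C^*$-algebra they generate which equals $1$ at the identity and $0$ at every other group element. Put
$$\mathcal A_n=\big(\|a_{jk}\|\,\bI_2\otimes\lambda_{jk}\big),\qquad \mathcal Y_n=\bB_n+\Sig_n\mathcal A_n\Gam_n,$$
and let $H_n$ be the compactly supported distribution on $[0,\infty)$ with moments
\begin{equation}\label{eq:H}
\int x^l\,dH_n(x)=\frac1{2p}\,\tau\big(\tr(\mathcal Y_n\mathcal Y_n^*)^l\big),\qquad l\ge0.
\end{equation}
It can be computed from $p+n$ scalar equations; see Lemma \ref{le:free} and Remark \ref{re:eq}.

The main result is the following.

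\begin{thm}\label{th:1}
Suppose that the ESDs of $\bB_n\bB_n^*$, $\Sig_n\Sig_n^*$ and $\Gam_n\Gam_n^*$ are tight. Suppose that the matrices $\bA_n$ have orderings for which, almost surely,
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}\frac1n\sum_t\nu_t<\infty,\qquad
\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_t\Prob_{t-1}(\|a_t\|>M)=0,
\end{equation}
and
\begin{equation}\label{eq:small}
\frac1n\sum_t\big(\|\gamma_t\|^2+\nu_t^2\big)\to0.
\end{equation}
Then $L(F^{\bS_n},H_n)\to0$ almost surely.
\end{thm}

\begin{col}\label{co:1}
Under the same assumptions, let $\bS_n'$ be obtained by replacing $\bA_n$ with the real matrix $(\epsilon_{jk}\|a_{jk}\|)$, where the $\epsilon_{jk}$ are i.i.d.\ uniform signs independent of $\mathcal F_T$. Then $L(F^{\bS_n},F^{\bS_n'})\to0$ almost surely.
\end{col}

Indeed, adjoin $\epsilon_{e_1},\dots,\epsilon_{e_t}$ to $\mathcal F_t$. The new matrix has $\gamma_t=0$, the same conditional laws of the norms, and the same $H_n$.

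Since Theorem \ref{th:1} remains valid when the Lindeberg condition fails, it can be used to prove that this condition is necessary for the M-P law.

\begin{thm}\label{th:2}
Let $\bX_n=(x_{jk})$ be $p\times n$ quaternion matrices with orderings such that $\E_{t-1}x_t=\mu$ for a fixed quaternion $\mu$. For $e_t=(j,k)$ put $\sigma_{jk}^2=\E_{t-1}\|x_t-\mu\|^2$. Suppose that, for a constant $\sigma^2>0$ and every $\eta>0$, almost surely
\begin{gather}
\frac1p\sum_j\Big|\frac1n\sum_k\sigma_{jk}^2-\sigma^2\Big|+\frac1n\sum_k\Big|\frac1p\sum_j\sigma_{jk}^2-\sigma^2\Big|\to0,\label{eq:V}\\
\frac1{np}\sum_{jk}\sigma_{jk}^2I(\sigma_{jk}^2>\eta n)\to0.\label{eq:F}
\end{gather}
Then the ESD of $n^{-1}\bX_n\bX_n^*$ converges almost surely to the M-P law with parameters $y,\sigma^2$ if and only if, for every $\eta>0$,
\begin{equation}\label{eq:L}
\frac1{np}\sum_t\E_{t-1}\|x_t\|^2I(\|x_t\|>\eta\sqrt n)\to0\quad\text{a.s.}
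\end{equation}
\end{thm}

\begin{remark}
For independent entries with a common variance, \eqref{eq:V} and \eqref{eq:F} are trivial, and the ``if'' part is Theorem 1.1 of \cite{LBH}. For the necessity of the Lindeberg condition with independent real entries and i.i.d.\ columns, see \cite{Y}. For the semicircle law with independent entries, see \cite{Ch} and the work of Girko cited there. We obtain no convergence rate, and we do not claim to cover all the dependent columns allowed in \cite{BZ,Y}.
\end{remark}

\begin{remark}
Here is an example with infinite variance. Let $\|x_t\|$ be independent of $\mathcal F_{t-1}$, with a fixed law satisfying $\Prob(\|x_t\|>u)\sim u^{-\alpha}$, where $0<\alpha<2$. Let the direction of $x_t$ be chosen by any adapted rule, and take $\bA_n=n^{-1/\alpha}\bX_n$. Then $\nu_t=O(1/n)$ and $n\Prob_{t-1}(\|a_t\|>M)\to M^{-\alpha}$. Also $\|\gamma_t\|\le\E\|a_t\|^\beta=o(n^{-1/2})$ for $\alpha/2<\beta<\min(\alpha,1)$. By Corollary \ref{co:1}, the ESD of $\bA_n\bA_n^*$ has the same limit as in the real i.i.d.\ case of \cite{BDG}, whatever the rule.
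\end{remark}

\begin{remark}
Neither term in \eqref{eq:small} can be omitted. Take $p=n$ and $\bY_n=\bA_n$. If $a_{jk}=n^{-1/2}\epsilon_j\epsilon_k'$ with independent signs, only the condition on $\gamma_t$ fails. Then $F^{\bS_n}$ tends to the point mass at $0$, while $H_n\to\MP$ by Lemma \ref{le:tree}. If $\bA_n$ is block diagonal with $2\times2$ blocks of independent signs, only the condition on $\nu_t^2$ fails. Then $F^{\bS_n}$ is carried by $\{0,2,4\}$, while $H_n$ is the arcsine law on $[0,4]$.
\end{remark}

Comparison with a free model is a familiar idea \cite{SV,BvH}. Our proof inserts the entries one at a time and corrects the diagonal at each step, so that the diagonal of the inverse hardly moves. This is a discrete form of the method of characteristics, which goes back to Pastur and was developed for Wigner matrices in \cite{vSW}. Two further points are needed here. The entries are not small, so the correction must be exact; its form comes from Aomoto's equations for Green functions on trees \cite{Ao,GK}. Also, the right starting point depends on entries not yet revealed. We therefore prove bounds that are strong enough to hold for exponentially many starting points at once.

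Section 2 contains the algebraic facts about inverses and about $H_n$. Theorems \ref{th:1} and \ref{th:2} are proved in Sections 3 and 4. Section 5 lists the standard inequalities that we use.

\section{Preliminaries}

Everything in this section is deterministic. Put $N=p+n$. A \emph{line} is a row or a column of $\bA$. Rows are labelled $1,\dots,p$ and columns $p+1,\dots,N$, and from now on $e_t=(j,k)$ refers to these labels. Write $t\sim i$ if $e_t$ lies on line $i$; in that case $i'$ denotes the other line through $e_t$. The \emph{line sums} are
$$r_i=\sum_{t\sim i}\|a_t\|^2.$$
For a $2N\times2N$ matrix $\bC$, let $\bC(i,l)$ be its $2\times2$ blocks. We shall use the pinching inequality $\sum_i\|\bC(i,i)\|\le\|\bC\|_1$.

\begin{lemma}\label{le:pert}
Each of $F^{\bS_n}$ and $H_n$ has the following properties.
\begin{enumerate}
\item[(i)] It moves by at most $r/p$ in L\'evy distance if $\bA$ is altered in $r$ lines, or if one of $\bB,\Sig,\Gam$ is altered by a matrix of rank at most $2r$.
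\item[(ii)] If $\bB,\Sig,\Gam$ have bounded norms and $\|\bA\|_2^2=O(n)$, it moves by $o(1)$ when $\bA$ is replaced by $\bA'$ with $\|\bA-\bA'\|_2^2=o(n)$.
\item[(iii)] If $\bB=0$ and $\Sig,\Gam$ are identities, setting lines of $\bA$ to zero can only increase the distribution function.
\end{enumerate}
\end{lemma}

\begin{proof}
For $F^{\bS_n}$, use Lemmas \ref{le:rank} and \ref{le:levy} and the fact that multiplication by a projection does not increase singular values.

A free group is residually finite. The regular representations of its finite quotients therefore give permutation matrices of some orders $m$ such that the normalized trace of every word tends to its value under $\tau$. Substitute them for the $\lambda_{jk}$. For fixed $n$, the ESD of the resulting matrix $\mathcal Y\mathcal Y^*$ tends to $H_n$, by the method of moments. The dimensions and the bounds on ranks and squared Hilbert--Schmidt norms are all multiplied by $m$; here we use $\big|\|a\|-\|a'\|\big|\le\|a-a'\|$. So the same inequalities apply and pass to the limit.
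\end{proof}

In the rest of this section assume that
\begin{equation}\label{eq:norm}
\|\Sig\|\le1,\qquad\|\Gam\|\le1,\qquad \max_ir_i\le\kappa:=1/256.
\end{equation}
Set
$$J(\bC)=\begin{pmatrix}0&\bC\\-\bC^*&0\end{pmatrix},\qquad \bXi=\diag(\Sig,\Gam^*),\qquad\bPi=\diag(\bI_{2p},0).$$
Then $J(\bY)=J(\bB)+\bXi J(\bA)\bXi^*$ and
\begin{equation}\label{eq:lin}
\int\frac{dF^{\bS_n}(x)}{1+x}=\frac1{2p}\tr\bPi(\bI+J(\bY))^{-1}.
\end{equation}
Recall that a bounded operator with Hermitian part at least $c\bI$, $c>0$, has an inverse of norm at most $1/c$. For $d\in[0,2\kappa]^N$ let $\bD(d)=\diag(d_i\bI_2)$ and
$$\bR_0=\bR_0(d)=\big(\bI+J(\bB)+\bXi\bD(d)\bXi^*\big)^{-1},\qquad\bG_0=\bXi^*\bR_0\bXi.$$
The next lemma plays the role of the structure lemma for quaternion inverses used in \cite{LBH}.

\begin{lemma}\label{le:scalar}
We have $\bG_0(i,i)=u_i\bI_2$ for real numbers $u_i=u_i(d)\in[0,1]$, and
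$$|u_i(d)-u_i(d')|\le\|\bR_0(d)-\bR_0(d')\|\le\|d-d'\|_\infty.$$
\end{lemma}

\begin{proof}
Write $\bI+\bXi\bD(d)\bXi^*=\diag(\bC_1,\bC_2)$, where $\bC_1,\bC_2\ge\bI$ are Hermitian quaternion matrices. The two diagonal corners of $\bG_0$ are
$$\Sig^*(\bC_1+\bB\bC_2^{-1}\bB^*)^{-1}\Sig\quad\text{and}\quad\Gam(\bC_2+\bB^*\bC_1^{-1}\bB)^{-1}\Gam^*.$$
They are Hermitian quaternion matrices between $0$ and $\bI$, so their diagonal entries are real numbers in $[0,1]$. The inequalities follow from the resolvent identity and $\|\bR_0\|\le1$.
\end{proof}

Let $c(x)=2/(1+\sqrt{1-4x})$. On $[0,\kappa]$ it satisfies $c=1+xc^2$, $1\le c\le2$ and $0\le c'\le2$. For $e_t=(j,k)$ put $c_t=c(\|a_t\|^2u_ju_k)$, so that $0\le c_t-1\le2\|a_t\|^2$. Define
\begin{equation}\label{eq:psi}
\psi_i(d)=\sum_{t\sim i}c_t\|a_t\|^2u_{i'},\qquad i=1,\dots,N.
\end{equation}
By \eqref{eq:norm} and Lemma \ref{le:scalar}, $\psi$ maps $[0,2\kappa]^N$ into itself and is $3\kappa$-Lipschitz for $\|\cdot\|_\infty$. It therefore has a unique fixed point $d^\circ$.

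We now insert the entries, starting from an arbitrary $d\in[0,2\kappa]^N$. For $e_t=(j,k)$, let $\bU_t$ be the $2N\times4$ coordinate isometry onto the blocks $j,k$. Put $\bV_t=\bXi\bU_t$ and
$$\Delta_t=\begin{pmatrix}-c_t\|a_t\|^2u_k\bI_2&a_t\\-a_t^*&-c_t\|a_t\|^2u_j\bI_2\end{pmatrix},\qquad\Theta_t=c_tJ(a_t).$$
Define
$$\bR_t=\Big(\bR_0^{-1}+\sum_{s\le t}\bV_s\Delta_s\bV_s^*\Big)^{-1},\qquad\bG_t=\bXi^*\bR_t\bXi.$$
The matrix being inverted has Hermitian part at least $(1-2\kappa)\bI$, so $\|\bG_t\|\le\|\bR_t\|\le2$. At the last step,
\begin{equation}\label{eq:end}
\bR_T=\big(\bI+J(\bY)+\bXi\bD(d-\psi(d))\bXi^*\big)^{-1}.
\end{equation}
Finally let
$$\beps_t=\bU_t^*\bG_{t-1}\bU_t-\diag(u_j\bI_2,u_k\bI_2).$$
Since $\|\beps_t\|\le3$ and $\|\Theta_t\|\le2\|a_t\|\le1/8$, we have $\|\Theta_t\beps_t\|<1/2$.

\begin{lemma}\label{le:step}
For $1\le t\le T$,
\begin{equation}\label{eq:step}
\bR_t=\bR_{t-1}-\bR_{t-1}\bV_t(\bI+\Theta_t\beps_t)^{-1}\Theta_t\bV_t^*\bR_{t-1}.
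\end{equation}
Consequently
\begin{equation}\label{eq:Z}
\bR_t=\bR_{t-1}-\bR_{t-1}\bV_t\Theta_t\bV_t^*\bR_{t-1}+\bZ_t,\qquad\|\bZ_t\|_1\le128\|a_t\|^2\|\beps_t\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\diag(u_j\bI_2,u_k\bI_2)$. Since $1-c_t\|a_t\|^2u_ju_k=1/c_t$ and $a_ta_t^*=a_t^*a_t=\|a_t\|^2\bI_2$,
$$\Theta_t(\bI+g\Delta_t)=c_t\begin{pmatrix}0&a_t\\-a_t^*&0\end{pmatrix}\begin{pmatrix}c_t^{-1}\bI_2&u_ja_t\\-u_ka_t^*&c_t^{-1}\bI_2\end{pmatrix}=\Delta_t.$$
The resolvent identity reads $\bR_{t-1}=\bR_t+\bR_{t-1}\bV_t\Delta_t\bV_t^*\bR_t$. Multiplying on the left by $\Theta_t\bV_t^*$ gives
$$\Theta_t\bV_t^*\bR_{t-1}=\Theta_t\big(\bI+(g+\beps_t)\Delta_t\big)\bV_t^*\bR_t=(\bI+\Theta_t\beps_t)\Delta_t\bV_t^*\bR_t.$$
Solve for $\Delta_t\bV_t^*\bR_t$ and substitute in the resolvent identity to get \eqref{eq:step}. Then
$$\bZ_t=\bR_{t-1}\bV_t(\bI+\Theta_t\beps_t)^{-1}\Theta_t\beps_t\Theta_t\bV_t^*\bR_{t-1}$$
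has rank at most $4$ and norm at most $32\|a_t\|^2\|\beps_t\|$.
\end{proof}

\begin{lemma}\label{le:free}
Under \eqref{eq:norm},
$$\int\frac{dH_n(x)}{1+x}=\frac1{2p}\tr\bPi\bR_0(d^\circ).$$
\end{lemma}

\begin{proof}
Take $d=d^\circ$ and repeat the construction with $\|a_t\|\bI_2\otimes\lambda_t$ in place of $a_t$, where $\lambda_t$ is the generator attached to $e_t$. Call the resulting inverses $\mathcal R_t$. The proof of \eqref{eq:step} used only the relation $a_ta_t^*=a_t^*a_t=\|a_t\|^2\bI_2$, which still holds.

We show by induction that $\tau(\mathcal R_t)=\bR_0$, with $\tau$ applied entrywise. Suppose this is true for $t-1$. By Lemma \ref{le:scalar}, $\tau$ vanishes on all entries of the two diagonal blocks of $\beps_t$. Expand $(\bI+\Theta_t\beps_t)^{-1}$ in \eqref{eq:step} as a geometric series. Each entry of $\mathcal R_t-\mathcal R_{t-1}$ becomes a norm convergent sum of products
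$$z_0\lambda_t^{\epsilon_1}z_1\lambda_t^{\epsilon_2}\cdots\lambda_t^{\epsilon_m}z_m,\qquad m\ge1,\quad\epsilon_l=\pm1,$$
with $z_l$ in the unital $C^*$-algebra generated by $\lambda_1,\dots,\lambda_{t-1}$. If $\epsilon_l\ne\epsilon_{l+1}$, then $z_l$ comes from a diagonal block of $\beps_t$. It is thus a limit of linear combinations of group elements other than the identity. Hence no letter $\lambda_t$ cancels, and $\tau$ vanishes on the product. This completes the induction.

By \eqref{eq:end}, $\mathcal R_T=(\bI+J(\mathcal Y_n))^{-1}$. Its upper left corner is $(\bI+\mathcal Y_n\mathcal Y_n^*)^{-1}$, and the lemma follows.
\end{proof}

\begin{remark}\label{re:eq}
For any fixed matrices and all small $s>0$, the matrix $\sqrt s\,\bY$ can be written so that \eqref{eq:norm} holds. The equations $d=\psi(d)$ thus give $\int(1+sx)^{-1}dH_n$ for small $s$, and this determines $H_n$. For $\bY=\bA$ they are a form of Aomoto's equations \cite{Ao,GK}. If $\Sig,\Gam$ are identities and each $c_t$ is replaced by $1$, they become the canonical equations of \cite{HLN} with variance profile $\|a_{jk}\|^2$.
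\end{remark}

\section{Proof of Theorem \ref{th:1}}

We first reduce the theorem to martingale differences with bounded line sums. We then show that the trace of $\bPi\bR_t$ changes little between $t=0$ and $t=T$.

\subsection{Truncation, Centralization and Rescaling}

By the \emph{error} of a modification we mean the upper limit, as $n\to\infty$, of the sum of the L\'evy distances by which it moves $F^{\bS_n}$ and $H_n$. All asymptotic statements in this subsection hold almost surely.

\subsubsection{Truncation}
Fix an integer $M\ge1$. In $\bB$, $\Sig$ and $\Gam$, replace the singular values above $M$ by zero. The results are quaternion matrices, since a spectral projection of a Hermitian matrix is a real polynomial in that matrix. Replace $a_t$ by $\widehat a_t=a_tI(\|a_t\|\le M)$. By Lemma \ref{le:exp}, the number of altered entries is
$$\sum_t\Prob_{t-1}(\|a_t\|>M)+o(n).$$
By tightness, \eqref{eq:tight} and Lemma \ref{le:pert}(i), the error tends to $0$ as $M\to\infty$.

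\subsubsection{Centralization}
Choose $n_1<n_2<\cdots$ such that
$$\Prob\Big(\sup_{n\ge n_l}\frac1n\sum_t\nu_t^2>l^{-2}\Big)\le2^{-l},$$
and let $\delta_n=1/l$ for $n_l\le n<n_{l+1}$. Then $\delta_n\to0$ is nonrandom, and the Borel--Cantelli lemma gives $\sum_t\nu_tI(\nu_t>\delta_n)\le\delta_n^{-1}\sum_t\nu_t^2=o(n)$. Put
$$\widetilde a_t=(\widehat a_t-\E_{t-1}\widehat a_t)I(\nu_t\le\delta_n).$$
We have $\E_{t-1}\|\widehat a_t\|^2\le M^2\nu_t$ and $\|\E_{t-1}\widehat a_t\|\le\|\gamma_t\|+M\nu_t$. Lemma \ref{le:exp}, \eqref{eq:tight} and \eqref{eq:small} give $\sum_t\|\widehat a_t\|^2=O(n)$ and
$$\sum_t\|\widehat a_t-\widetilde a_t\|^2\le\sum_t\|\widehat a_t\|^2I(\nu_t>\delta_n)+\sum_t(\|\gamma_t\|+M\nu_t)^2=o(n).$$
By Lemma \ref{le:pert}(ii), the error of this step is zero.

\subsubsection{Stopping and rescaling}
Fix an integer $K\ge1$. Let $\breve a_t=\widetilde a_t$ if $\sum_{s\le t}\nu_s\le Kn$ and if
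$$\sum_{s<t,\ s\sim i}\|\widetilde a_s\|^2\le K$$
for both lines $i$ through $e_t$. Otherwise let $\breve a_t=0$. These conditions are $\mathcal F_{t-1}$-measurable, so $\E_{t-1}\breve a_t=0$. The new line sums are at most $K+4M^2$. The conditional variances are at most $M^2\delta_n$, and their sum is at most $M^2Kn$.

On the event $\limsup n^{-1}\sum_t\nu_t<K$, and for large $n$, the changes are confined to lines with $\sum_{t\sim i}\|\widetilde a_t\|^2>K$. There are at most $2K^{-1}\sum_t\|\widetilde a_t\|^2$ such lines. Hence, for fixed $M$, the error tends to $0$ as $K\to\infty$.

It is therefore enough to prove the theorem for the modified matrices with $M$ and $K$ fixed. Move scalar factors from $\Sig,\Gam$ into $\bA$, and multiply $\bY$ by a small constant. This leads to the following situation.

\begin{remark}\label{re:red}
We may assume that \eqref{eq:norm} holds, that $\|\bB\|\le C$, and that
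$$\E_{t-1}a_t=0,\qquad v_t:=\E_{t-1}\|a_t\|^2\le\delta_n,\qquad\sum_tv_t\le CN,$$
where $C$ and $\delta_n\to0$ are nonrandom. Note that $\sum_t\|a_t\|^2\le N$.
\end{remark}

\subsection{Completion of the proof}

We work under Remark \ref{re:red}. The letter $C$ denotes nonrandom constants independent of $n$ and $d$. A real random variable $Q$, depending on $n$ and possibly on nonrandom parameters, is called \emph{negligible} if for all $\epsilon,\ell>0$
$$\Prob(Q>\epsilon N)\le e^{-\ell N}\quad\text{for all large }n,$$
uniformly in the parameters. By the union bound, the maximum of such a variable over $C^N$ parameter values is again negligible.

\subsubsection{Random part}

\begin{definition}
An adapted process $(\bW_t)_{0\le t\le T}$ of $2N\times2N$ matrices is \emph{regular} if $\|\bW_t\|\le C$ and $\bW_t-\bW_{t-1}=\bL_t+\bK_t$, where $\bL_t$ is adapted and
$$\E_{t-1}\bL_t=0,\qquad\|\bL_t\|_1\le C\|a_t\|,\qquad\sum_t\|\bK_t\|_1\le CN.$$
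\end{definition}

A product of two regular processes $\bW,\bW'$ is regular. Its martingale part is $\bL_t\bW'_{t-1}+\bW_{t-1}\bL_t'$, and the rest of its increment has trace norm at most $C(\|a_t\|^2+\|\bK_t\|_1+\|\bK'_t\|_1)$. For nonrandom $d$, \eqref{eq:Z} shows that $\bR_t$ is regular, with $\bL_t=-\bR_{t-1}\bV_tJ(a_t)\bV_t^*\bR_{t-1}$. Hence $\bG_t$ is regular too.

The next lemma says that a regular process is rarely large at the position about to be revealed, however that position is chosen.

\begin{lemma}\label{le:off}
Let $\bW$ be regular, and for $e_t=(j,k)$ put
$$\omega_t=\max\big(\|\bW_{t-1}(j,k)\|,\|\bW_{t-1}(k,j)\|\big).$$
Then
$$\sum_t\|a_t\|^2\omega_t\qquad\text{and}\qquad\Big|\sum_t\tr(\bW_{t-1}\bU_t\Theta_t\bU_t^*)\Big|$$
are negligible, uniformly over nonrandom $d$ and over regular processes with a given constant.
\end{lemma}

\begin{proof}
a): We count the entries of $\bW$ that ever become large. Fix $\theta>0$ and a smooth $f:\mathbb C\to[0,1]$ with $f(z)=0$ for $|z|\le\theta/2$ and $f(z)=1$ for $|z|\ge\theta$. Let $w_t^{\alpha\beta}$ be the complex entries of $\bW_t$. Let $t_{\alpha\beta}$ be the first $t\ge0$ with $|w_t^{\alpha\beta}|\ge\theta$, or $\infty$ if there is none. Put
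$$\Phi_t=\sum_{\alpha,\beta}f\big(w^{\alpha\beta}_{t\wedge t_{\alpha\beta}}\big).$$
At most $\Phi_T$ entries ever reach modulus $\theta$, and $\Phi_0\le4\theta^{-2}\|\bW_0\|_2^2\le C_\theta N$.

Regard $\nabla f$ as a complex number, and let $\Lambda_t$ be the $\mathcal F_{t-1}$-measurable matrix with entries $I(t_{\alpha\beta}\ge t)\nabla f(w_{t-1}^{\alpha\beta})$. Rows and columns of $\bW_{t-1}$ have Euclidean norm at most $C$. So each row and column of $\Lambda_t$ has at most $4C^2\theta^{-2}$ nonzero entries, and Schur's test gives $\|\Lambda_t\|\le C_\theta$. By Taylor's formula,
\begin{align*}
\Phi_t-\Phi_{t-1}&\le\Re\tr\Lambda_t^*(\bL_t+\bK_t)+C_\theta\|\bL_t+\bK_t\|_2^2\\
&\le\Re\tr\Lambda_t^*\bL_t+C_\theta\big(\|a_t\|^2+\|\bK_t\|_1\big).
\end{align*}
Here we used $\|\bK_t\|_2^2\le\|\bK_t\|\|\bK_t\|_1$ and $\|\bK_t\|\le C$. The variables $\Re\tr\Lambda_t^*\bL_t$ are martingale differences bounded by $C_\theta\|a_t\|$. Since $\sum_tv_t\le CN$, Lemma \ref{le:exp} with $h=1$ yields
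\begin{equation}\label{eq:count}
\Prob\big(\Phi_T>(C_\theta+\ell)N\big)\le e^{-\ell N}.
\end{equation}

b): If $\omega_t\ge2\theta$, then some entry in the block $(j,k)$ or $(k,j)$ has reached modulus $\theta$. Each position is revealed only once, so this happens for at most $\Phi_T$ values of $t$. Therefore
$$\sum_tv_t\omega_t\le2\theta CN+C\delta_n\Phi_T.$$
As $\theta$ is arbitrary and $\delta_n\to0$, \eqref{eq:count} shows that $\sum_tv_t\omega_t$ is negligible.

c): Let $\xi_t$ be $\|a_t\|^2\omega_t$, or plus or minus the real or imaginary part of
$$\tr(\bW_{t-1}\bU_t\Theta_t\bU_t^*)=c_t\tr\big(\bW_{t-1}(k,j)a_t-\bW_{t-1}(j,k)a_t^*\big).$$
Then $|\xi_t|\le C\|a_t\|\omega_t\le C$. Since $\E_{t-1}a_t=0$ and $|c_t-1|\le2\|a_t\|^2$,
$$|\E_{t-1}\xi_t|+\E_{t-1}\xi_t^2\le Cv_t\omega_t.$$
By Lemma \ref{le:exp}, $\sum_t\xi_t\le\epsilon N/2+C_h\sum_tv_t\omega_t$ outside an event of probability $e^{-h\epsilon N/2}$. Take $h$ large and apply b).
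\end{proof}

\subsubsection{The remainder terms}

\begin{lemma}\label{le:rem}
Uniformly over nonrandom $d\in[0,2\kappa]^N$, the variables $\sum_t\|\bZ_t\|_1$ and $|\tr\bPi(\bR_T-\bR_0)|$ are negligible.
\end{lemma}

\begin{proof}
By \eqref{eq:Z},
\begin{equation}\label{eq:G}
\bG_t=\bG_0-\bM_t+\sum_{s\le t}\bXi^*\bZ_s\bXi,\qquad\bM_t=\sum_{s\le t}\bG_{s-1}\bU_s\Theta_s\bU_s^*\bG_{s-1}.
\end{equation}
Fix $\theta>0$. Let $t_i$ be the first time at which $\|\bM_t(i,i)\|>\theta$, or $\infty$ if there is none. Let $N_\theta$ be the number of $i$ with $t_i\le T$. We claim that $N_\theta$ is negligible.

Let $\mathcal E$ consist of the four $2\times2$ matrix units multiplied by $\pm1,\pm\sqrt{-1}$. Every $2\times2$ matrix $\bC$ satisfies $\|\bC\|\le3\max_{E\in\mathcal E}\Re\tr E\bC$. Hence
\begin{equation}\label{eq:max}
\theta N_\theta\le3\max_{E_1,\dots,E_N\in\mathcal E}\Re\sum_i\tr E_i\bM_{T\wedge t_i}(i,i).
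\end{equation}
For fixed $E_1,\dots,E_N$, the process $\mathbf Q_t=\diag(E_iI(t_i>t))$ is regular with zero martingale part, because each block changes at most once. The sum in \eqref{eq:max} equals
$$\sum_t\tr\big(\bG_{t-1}\mathbf Q_{t-1}\bG_{t-1}\bU_t\Theta_t\bU_t^*\big).$$
Lemma \ref{le:off} applies with $\bW_t=\bG_t\mathbf Q_t\bG_t$. There are only $16^N$ choices in \eqref{eq:max}, so the claim follows.

Now put $\beta_i=\max_t\|\bG_t(i,i)-u_i\bI_2\|$, which is at most $3$. By \eqref{eq:G}, Lemma \ref{le:scalar} and the pinching inequality,
$$\sum_i\beta_i\le\theta N+3N_\theta+\sum_t\|\bZ_t\|_1.$$
Let $\omega_t$ be formed from $\bW=\bG$. For $e_t=(j,k)$ we have $\|\beps_t\|\le\beta_j+\beta_k+\omega_t$. Since $128\kappa=1/2$, \eqref{eq:Z} gives
$$\sum_t\|\bZ_t\|_1\le\frac12\sum_i\beta_i+128\sum_t\|a_t\|^2\omega_t.$$
The last two inequalities imply
$$\sum_t\|\bZ_t\|_1\le\theta N+3N_\theta+256\sum_t\|a_t\|^2\omega_t.$$
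As $\theta$ is arbitrary, the left side is negligible. Finally, \eqref{eq:Z} gives
$$\tr\bPi(\bR_T-\bR_0)=-\sum_t\tr(\bW_{t-1}\bU_t\Theta_t\bU_t^*)+\sum_t\tr\bPi\bZ_t$$
with the regular process $\bW_t=\bXi^*\bR_t\bPi\bR_t\bXi$. Another application of Lemma \ref{le:off} finishes the proof.
\end{proof}

\subsubsection{Completion of the proof of Theorem \ref{th:1}}

The fixed point $d^\circ$ depends on the whole matrix, so Lemma \ref{le:rem} cannot be applied to it directly. Fix $\theta>0$ and a nonrandom $\theta$-net of $[0,2\kappa]^N$ for $\|\cdot\|_\infty$ with at most $(1+1/\theta)^N$ points. By Lemma \ref{le:rem} and the Borel--Cantelli lemma, almost surely
$$\max_{d\text{ in the net}}\big|\tr\bPi(\bR_T(d)-\bR_0(d))\big|=o(N).$$
Choose a point $d$ of the net within $\theta$ of $d^\circ$. Then $\|d-\psi(d)\|_\infty\le2\theta$. By \eqref{eq:end} and Lemma \ref{le:scalar},
$$\|\bR_T(d)-(\bI+J(\bY))^{-1}\|\le4\theta,\qquad\|\bR_0(d)-\bR_0(d^\circ)\|\le\theta.$$
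Combine these bounds with \eqref{eq:lin} and Lemma \ref{le:free}, and let $\theta\to0$ along a sequence. This proves the case $s=1$ of
\begin{equation}\label{eq:s}
\int\frac{dF^{\bS_n}(x)}{1+sx}-\int\frac{dH_n(x)}{1+sx}\to0\quad\text{a.s.}
\end{equation}
Replacing $\bA,\bB$ by $\sqrt s\bA,\sqrt s\bB$ gives \eqref{eq:s} for all rational $s\in(0,1]$, outside a single null set.

Both sequences of distributions have bounded first moments, so they are tight. Along any subsequence on which both converge, the Stieltjes transforms of the two limits agree at the points $-1/s$. These transforms are analytic off $[0,\infty)$, so the limits coincide. Hence $L(F^{\bS_n},H_n)\to0$ almost surely. \qed

\section{Proof of Theorem \ref{th:2}}

Subtracting $\mu$ from all entries is a perturbation of rank at most $2$. It does not affect \eqref{eq:L}, since $\|x\|$ and $\|x-\mu\|$ are within a factor $2$ of each other once either is large. So assume $\mu=0$ and $\sigma^2=1$, and take $\bY=\bA=n^{-1/2}\bX_n$. Write $H_{\bA}$ for the distribution \eqref{eq:H}. Let $\rho_i=1$ for rows and $\rho_i=y$ for columns.

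\begin{lemma}\label{le:tree}
Let $\bA$ be nonrandom, with all line sums at most a constant $K$.
\begin{enumerate}
\item[(i)] $H_{\bA}$ is supported in $[0,4K]$, and
$$p\int x\,dH_{\bA}=\sum_t\|a_t\|^2,\qquad p\int x^2\,dH_{\bA}=\sum_ir_i^2-\sum_t\|a_t\|^4.$$
\item[(ii)] $\sum_i(r_i-x_+)_+\le2p\int(x-x_+)_+\,dH_{\bA}$.
\item[(iii)] If $\sum_i|r_i-\rho_i|+\sum_t\|a_t\|^4=o(n)$, then $H_{\bA}\to\MP$ weakly.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Omit the factor $\bI_2$ in $\mathcal A$. Then $\left(\begin{smallmatrix}0&\mathcal A\\\mathcal A^*&0\end{smallmatrix}\right)$ is the weighted adjacency operator of a graph covering the complete bipartite graph on the lines. This graph is a forest, because a non-backtracking walk spells a reduced word. After rooting each tree, the operator is $\mathcal C+\mathcal C^*$, where $\mathcal C$ sends a vertex to the weighted sum of its children. Since $\mathcal C^*\mathcal C$ is diagonal with entries at most $K$, we get $\|\mathcal A\|\le2\sqrt K$. The first moment is immediate. For the second, $\tau(\lambda_{jk}\lambda_{lk}^*\lambda_{lm}\lambda_{jm}^*)$ equals $1$ if $j=l$ or $k=m$, and $0$ otherwise.

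(ii) The $r_i$ are the values of $\tau$ on the diagonal entries of $\mathcal A\mathcal A^*$ and $\mathcal A^*\mathcal A$. Apply Jensen's inequality to $f(x)=(x-x_+)_+$ at each diagonal entry. Since $f(0)=0$, the operators $f(\mathcal A\mathcal A^*)$ and $f(\mathcal A^*\mathcal A)$ have the same trace.

(iii) Fix $0<s\le\kappa/K$, and put $\alpha=\int(1+sx)^{-1}d\MP$ and $\beta=1-y+y\alpha$. The Stieltjes transform of $\MP$ satisfies $m=1/(1-y-z-yzm)$; see \cite[Chapter 3]{BS}. At $z=-1/s$ this gives
$$\alpha=\frac1{1+s\beta},\qquad\beta=\frac1{1+sy\alpha}.$$
Let $\bar u_i=\alpha$ for rows and $\bar u_i=\beta$ for columns. Thus $\bar u_i=(1+s\rho_i\bar u_{i'})^{-1}\in(0,1]$. Lemma \ref{le:free}, applied to $\sqrt s\bA$, gives $\int(1+sx)^{-1}dH_{\bA}=p^{-1}\sum_{j\le p}u_j$, where
$$u_i=\Big(1+s\sum_{t\sim i}c_t\|a_t\|^2u_{i'}\Big)^{-1},\qquad0\le c_t-1\le2s\|a_t\|^2.$$
Consequently
$$|u_i-\bar u_i|\le s|r_i-\rho_i|+s\sum_{t\sim i}\|a_t\|^2|u_{i'}-\bar u_{i'}|+2s^2\sum_{t\sim i}\|a_t\|^4.$$
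Summing over $i$ yields $(1-\kappa)\sum_i|u_i-\bar u_i|=o(n)$. So $\int(1+sx)^{-1}dH_{\bA}\to\alpha$ for all small $s$, which proves (iii).
\end{proof}

We return to the random matrix. All asymptotic statements below hold almost surely. With $v_t=\E_{t-1}\|a_t\|^2$, conditions \eqref{eq:V} and \eqref{eq:F} give
\begin{equation}\label{eq:v}
\sum_i\Big|\sum_{t\sim i}v_t-\rho_i\Big|=o(n),\quad\sum_tv_t=p+o(n),\quad\sum_t\min(v_t^2,v_t)=o(n).
\end{equation}
Since $\E_{t-1}a_t=0$, we have $\|\gamma_t\|\le\E_{t-1}\|a_t\|I(\|a_t\|>1)\le\min(v_t,\sqrt{v_t})$. The same bound holds for $\nu_t$, and $\Prob_{t-1}(\|a_t\|>M)\le v_t/M^2$. Thus Theorem \ref{th:1} applies, and it remains to show that \eqref{eq:L} is equivalent to $H_{\bA}\to\MP$.

Let $K_0=x_++1$, so that $\rho_i\le K_0-1$. Put
$$\xi_t=\|a_t\|^2I(\|a_t\|^2\le K_0),\qquad\bar\xi_t=\E_{t-1}\xi_t,$$
$$q_i=\sum_{t\sim i}\xi_t,\qquad\zeta_i=\sum_{t\sim i}(\xi_t-\bar\xi_t).$$
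By Lemma \ref{le:exp}, $\sum_t\xi_t^2=\sum_t\E_{t-1}\xi_t^2+o(n)$. Writing $l_t(\eta)=\E_{t-1}\|a_t\|^2I(\|a_t\|>\eta)$, we have $v_t-\bar\xi_t=l_t(\sqrt{K_0})$ and
$$\E_{t-1}\xi_t^2\le\eta^2v_t+K_0l_t(\eta),\qquad l_t(\eta)\le\eta^{-2}\E_{t-1}\xi_t^2+v_t-\bar\xi_t.$$
Hence \eqref{eq:L} is equivalent to
\begin{equation}\label{eq:L2}
\sum_t(v_t-\bar\xi_t)=o(n)\qquad\text{and}\qquad\sum_t\xi_t^2=o(n).
\end{equation}

\subsection{Sufficiency}
Assume \eqref{eq:L2}. For nonrandom signs $\epsilon_1,\dots,\epsilon_N$,
$$\sum_i\epsilon_i\zeta_i=\sum_t(\epsilon_j+\epsilon_k)(\xi_t-\bar\xi_t),\qquad e_t=(j,k).$$
Apply Lemma \ref{le:exp} with $x=\theta N$ and $h=2/\theta$, and take a union bound over the $2^N$ choices of signs. For large $n$ we obtain $\sum_i|\zeta_i|\le\theta N+C_\theta\sum_t\E_{t-1}\xi_t^2$. Thus $\sum_i|\zeta_i|=o(n)$, and \eqref{eq:v} and \eqref{eq:L2} give $\sum_i|q_i-\rho_i|=o(n)$.

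By Lemma \ref{le:exp} and \eqref{eq:L2}, only $o(n)$ entries have $\|a_t\|^2>K_0$. Set to zero every line that contains such an entry or has $q_i>K_0$, and call the result $\bA'$. There are $o(n)$ such lines, so their $q_i$ add up to $o(n)$. It follows that $\bA'$ has line sums $r_i'\le K_0$ and
$$\sum_i|r_i'-\rho_i|+\sum_t\|a_t'\|^4=o(n).$$
Lemmas \ref{le:tree}(iii) and \ref{le:pert}(i) now give $H_{\bA}\to\MP$.

\subsection{Necessity}
Assume $H_{\bA}\to\MP$.

a): We first remove the large line sums. For an integer $K$, let $\bA^K$ be obtained by setting to zero all lines with $r_i>K$. By Lemma \ref{le:exp} and \eqref{eq:v}, their number is at most
$$\frac2K\sum_t\min(\|a_t\|^2,K)\le\frac{2p}K+o(n).$$
The distribution $H_{\bA^K}$ is supported in $[0,4K]$. By Lemma \ref{le:pert}(iii), its mass above $x_++\epsilon$ tends to $0$ for every $\epsilon>0$. Lemma \ref{le:tree}(ii) then shows that only $o(n)$ lines of $\bA^K$ have sum above $K_0$. Since $K$ is arbitrary, we can set $o(n)$ lines of $\bA$ to zero so that the resulting matrix $\bA'$ has all line sums $r_i'\le K_0$.

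b): Now $H_{\bA'}\to\MP$ with bounded supports, so the first two moments converge to $1$ and $1+y$. By Lemma \ref{le:tree}(i),
\begin{equation}\label{eq:mom}
\sum_t\|a_t'\|^2=p+o(n),\qquad\sum_i(r_i'-\rho_i)^2=\sum_t\|a_t'\|^4+o(n).
\end{equation}
On the other hand, $\|a_t'\|^2\le\xi_t$, $\bar\xi_t\le v_t$ and $\sum_t\xi_t=\sum_t\bar\xi_t+o(n)$. Comparing with \eqref{eq:v}, we obtain
\begin{equation}\label{eq:loss}
\sum_t(\xi_t-\|a_t'\|^2)=o(n),\qquad\sum_t(v_t-\bar\xi_t)=o(n).
\end{equation}
This proves the first half of \eqref{eq:L2}. It also gives
\begin{equation}\label{eq:once}
\sum_i|\zeta_i-(r_i'-\rho_i)|=o(n),\qquad\sum_i(r_i'-\rho_i)^2=\sum_t\xi_t^2+o(n).
\end{equation}

c): We compute the last sum over $i$ in a second way, using the martingale property. Let $m_i=\sum_{t\sim i}(\xi_t+\bar\xi_t)$, and call line $i$ exceptional if $m_i>2K_0$. Since $r_i'+\rho_i\le2K_0-1$, \eqref{eq:v} and \eqref{eq:loss} give $\sum_i(m_i-2K_0+1)_+=o(n)$. So there are $o(n)$ exceptional lines, and their $m_i$ add up to $o(n)$.

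Let $\chi_{it}$ be the indicator that $t\sim i$ and $\sum_{s<t,\,s\sim i}(\xi_s+\bar\xi_s)\le2K_0$. It is $\mathcal F_{t-1}$-measurable. Put
$$\zeta_{it}=\sum_{s\le t}\chi_{is}(\xi_s-\bar\xi_s).$$
Then $|\zeta_{it}|\le3K_0$, and $\zeta_{iT}=\zeta_i$ unless $i$ is exceptional. By \eqref{eq:once},
\begin{equation}\label{eq:one}
\sum_i\zeta_{iT}^2=\sum_i(r_i'-\rho_i)^2+o(n)=\sum_t\xi_t^2+o(n).
\end{equation}
Expanding the squares gives
$$\sum_i\zeta_{iT}^2=\sum_{i,t}\chi_{it}(\xi_t-\bar\xi_t)^2+2\sum_t\Big(\sum_i\chi_{it}\zeta_{i,t-1}\Big)(\xi_t-\bar\xi_t).$$
The second term is $o(n)$ by Lemma \ref{le:exp}. Every entry lies on two lines, and the exceptional lines contribute $o(n)$. So the first term is $2\sum_t(\xi_t-\bar\xi_t)^2+o(n)$. By \eqref{eq:v}, $\sum_t\bar\xi_t^2=o(n)$, while $\sum_t\xi_t^2=O(n)$. Therefore
$$\sum_i\zeta_{iT}^2=2\sum_t\xi_t^2+o(n).$$
Together with \eqref{eq:one}, this forces $\sum_t\xi_t^2=o(n)$. Hence \eqref{eq:L2} holds, and Theorem \ref{th:2} is proved. \qed

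\section{Appendix}

In the first two lemmas, $A$ and $B$ are complex matrices of the same size, with $m$ rows.

\begin{lemma}[Theorem A.44 in \cite{BS}]\label{le:rank}
$$\sup_x|F^{AA^*}(x)-F^{BB^*}(x)|\le m^{-1}\operatorname{rank}(A-B).$$
\end{lemma}

\begin{lemma}[Corollary A.42 in \cite{BS}]\label{le:levy}
$$L^4(F^{AA^*},F^{BB^*})\le2m^{-2}\big(\|A\|_2^2+\|B\|_2^2\big)\|A-B\|_2^2.$$
\end{lemma}

The last lemma is a simple form of Freedman's inequality \cite{Fr}.

\begin{lemma}\label{le:exp}
Let $\xi_1,\dots,\xi_T$ be real and adapted, with $|\xi_t|\le b$. For all $h,x>0$,
$$\Prob\Big(\sum_t(\xi_t-\E_{t-1}\xi_t)\ge x+he^{hb}\sum_t\E_{t-1}\xi_t^2\Big)\le e^{-hx}.$$
In particular, if $b$ does not depend on $n$ and $\sum_t\E_{t-1}\xi_t^2=O(n)$ almost surely, then $\sum_t(\xi_t-\E_{t-1}\xi_t)=o(n)$ almost surely.
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2e^{|z|}$, the process
$$\exp\sum_{s\le t}\big(h\xi_s-h\E_{s-1}\xi_s-h^2e^{hb}\E_{s-1}\xi_s^2\big)$$
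is a supermartingale. Markov's inequality gives the first claim. For the second, apply the first to $\pm\xi_t$ with $h=n^{-1/2}$ and $x=n^{3/4}$, and use the Borel--Cantelli lemma.
\end{proof}

\end{document}
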